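\documentclass{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb,algorithm,algorithmic,booktabs}
\allowdisplaybreaks[4]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\smax}{smax}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Minimax Communication Complexity of Federated Learning in Muon's Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Muon is designed for losses that are smooth in the spectral norm. We determine how many communication rounds are needed to find a stationary point of such a loss, up to logarithmic factors and in high dimension. The result covers arbitrary heterogeneity, every tail index $p\in(1,2]$ of the noise, every number of local steps, and every degree of nonconvexity. It shows that local steps have a benefit that they lack in Euclidean geometry. For $L$-smooth losses with curvature at least $-\ell$ and initial gap $\Delta$, methods without local steps need $\tilde\Omega(L\Delta/\epsilon^2)$ rounds at any batch size. Given enough local steps and samples, a new algorithm, SplitMuon, needs $\tilde O(\sqrt{L\ell}\,\Delta/\epsilon^2+\sqrt{L\Delta}/\epsilon)$ rounds, and this is optimal. We also determine how many samples each worker must draw to obtain this saving. Part of that cost cannot be reduced by adding workers.
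\end{abstract}

\section{Introduction}
Muon \cite{jordan} replaces a matrix gradient estimate $U\Sigma V^T$ by the direction $-UV^T$, which minimizes the linearized loss over the unit ball of the spectral norm. Its analysis therefore naturally measures steps in the spectral norm and gradients in the nuclear norm \cite{pethick}.

Zhang and Gao \cite{zg} brought Muon to federated learning and asked what communication complexity it can attain. Under bounded heterogeneity and noise with a finite $p$-th moment, their FedMuon needs $O(\epsilon^{-3p/(2p-2)})$ rounds. The bias-corrected method of \cite{takezawa} needs $O(L\Delta/\epsilon^2)$ rounds when the variance is finite and there are enough local steps. However, a server that runs Muon on large minibatches also needs only $O(L\Delta/\epsilon^2)$ rounds, so these guarantees show no gain from local training. This leaves the question: \textbf{what is the optimal number of rounds in Muon's geometry, and when do local steps reduce it?}

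We answer it with an algorithm and a matching lower bound. Suppose that $K\ge2$ workers take $\tau$ local steps per round with batch size $b$, on $m\times n$ matrices with $r=\min\{m,n\}$ and noise level $\sigma$. Put
\begin{equation}\label{eq:params}
\alpha=1-\frac1p,\qquad \sN=\frac{L\Delta}{\epsilon^2},\qquad \sI=\max\Big\{1,\frac{\ell\Delta}{\epsilon^2}\Big\},\qquad \sB=\Big(\frac{\sqrt r\sigma}{\epsilon}\Big)^{1/\alpha}.
\end{equation}
Up to logarithmic factors, the optimal number of rounds in high dimension is
\begin{equation}\label{eq:rate}
\boxed{\ R_\star=\sqrt{\sN\sI}+\frac{\sN}{\tau}+\frac{\sI\sB}{K\tau b}+\min\Big\{\sN,\ \sI\Big(\frac{\sB}{\tau b}\Big)^{2\alpha}\Big\}.\ }
\end{equation}
This formula has three consequences (see also Table~\ref{tab}).
\begin{itemize}
\item Local steps save up to a factor $\sqrt{\sN/\sI}$ over every minibatch method, with no similarity between workers. For convex losses, $\epsilon^{-2}$ rounds become $\epsilon^{-1}$.
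\item The last term contains no $K$. The saving requires enough samples on each worker, however many workers there are.
\item When $\ell=L$, local steps give no gain beyond logarithmic factors.
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Rounds needed when each round may use sufficiently many samples. The first row is stated in the Frobenius norm, with constants other than $\epsilon$ omitted.}\label{tab}
\begin{tabular}{l|c|c|c}
\toprule
\textbf{Algorithms}&\textbf{Rounds}&\textbf{Heterogeneity}&$p$\\
\midrule
FedMuon \cite{zg}&$O(\epsilon^{-3p/(2p-2)})$&bounded&$(1,2]$\\
FedMuon \cite{takezawa}&$O(\sN)$&arbitrary&$2$\\
\midrule
Any with $\tau=1$, Theorem~\ref{thm:lower}&$\tilde\Omega(\sN)$&none needed&$(1,2]$\\
SplitMuon, Theorem~\ref{thm:upper}&$\tilde O(\sqrt{\sN\sI})$&arbitrary&$(1,2]$\\
Any, Theorem~\ref{thm:lower}&$\tilde\Omega(\sqrt{\sN\sI})$&arbitrary&$(1,2]$\\
\bottomrule
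\end{tabular}
\end{table}

\section{Related Work}
\subsection{Federated Optimization}
For heterogeneous convex problems in Euclidean geometry, accelerated minibatch methods match the lower bounds known for broad classes of local methods \cite{as,wps}. The Euclidean rate $\tilde O(\sqrt{\sN\sI})$ for weakly convex losses also needs no local steps \cite{cdhs18}. Analyses that favor local steps therefore usually assume similar workers \cite{scaffold,patel}. Woodworth et al.\ \cite{wbss} found the minimax rate for identical convex workers in Euclidean geometry. We use their communication model.

Our hard instances build on the convex constructions of \cite{gn,dg}, the nonconvex chain of \cite{cdhs21}, the odd--even splitting of \cite{as}, and the probabilistic chains and smoothed progress indicators of \cite{acdfsw}.

\subsection{Muon}
Muon with weight decay is a Frank--Wolfe method on the spectral ball \cite{pethick}. On one machine, matching bounds under heavy-tailed noise appear in \cite{hps,zl}, and a separation from SGD in \cite{tao}. Federated variants are studied in \cite{zg,takezawa,bystrov}. The obstacle to faster rates is that spectral-norm smoothness admits no dimension-free acceleration \cite{gn}, even with many parallel queries \cite{dg}. We show that this obstacle limits the number of sequential steps, but not the number of rounds.

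The closest technique to ours is Sherman's area convexity \cite{sherman}, which accelerates bilinear games on a box through a joint primal--dual regularizer. Jambulapati and Tian \cite{jt} allow a matrix dual variable, while we need both variables to be matrices. Convex functions that dominate a quadratic form, as ours does, are tied to unconditionality of martingale differences \cite{kkv}, and related functions were used for online learning in \cite{frs}. The idea of combining resolvents with polynomial extrapolation appears in \cite{nptv}.

Our algorithm also borrows from operator splitting \cite{lm}, gradient sliding \cite{lan}, control variates \cite{scaffold}, optimistic online learning \cite{rs}, robust mean estimation \cite{hs}, and the bounded-domain treatment of heavy tails in \cite{liu}.

\section{Problem Setup}
\subsection{Problem Definition}
The objective is $f=\frac1K\sum_{k=1}^Kf^{(k)}$ on $\mathbb R^{m\times n}$, with $f(0)-\inf f\le\Delta$. The goal is an output $\hat X$ with $\EE\|\nabla f(\hat X)\|_*\le\epsilon$. Here $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms. We write $d=m+n$, $\cB=\{X:\|X\|_2\le1\}$, $\Pi$ for the Frobenius projection onto $\cB$, and $\avg$ for an arithmetic mean.

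An algorithm runs for $R$ rounds. In each round, every worker takes $\tau$ steps. In each step, it chooses $b$ points and receives an independent stochastic gradient of $f^{(k)}$ at each of them. These points may depend on shared randomness, on all answers from earlier rounds, and on the worker's own answers from earlier steps. The output may depend on everything. The case $\tau=1$ is the class of \emph{minibatch methods}, with an arbitrary optimizer at the server.

The notation $O(\cdot)$ hides absolute constants. The notations $\tilde O$ and $\tilde\Omega$ also hide a factor $C_p\ln^{C_p}(2dK\sN)$, where $C_p$ depends only on $p$.

\subsection{Assumption}
\begin{assumption}\label{a:smooth}
For all $k,X,Y$, $\ \|\nabla f^{(k)}(X)-\nabla f^{(k)}(Y)\|_*\le L\|X-Y\|_2$.
\end{assumption}
\begin{assumption}\label{a:weak}
For some $\ell\in[0,L]$ and all $k,X,Y$,
\[f^{(k)}(Y)\ge f^{(k)}(X)+\ip{\nabla f^{(k)}(X)}{Y-X}-\tfrac\ell2\|Y-X\|_2^2.\]
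\end{assumption}
\begin{assumption}\label{a:noise}
A stochastic gradient $g$ of $f^{(k)}$ at $X$ has mean $\nabla f^{(k)}(X)$, and $\EE\|g-\nabla f^{(k)}(X)\|_F^p\le\sigma^p$, where $\sigma>0$ and $p\in(1,2]$.
\end{assumption}
Assumption~\ref{a:weak} is automatic for $\ell=L$ and means convexity for $\ell=0$. Assumption~\ref{a:noise} is the noise model of \cite{zg}. Their Frobenius smoothness with constant $L_F$ implies Assumption~\ref{a:smooth} with $L=rL_F$. No bound on heterogeneity is assumed.

\section{Algorithm}\label{sec:alg}
SplitMuon approximately minimizes $f$ over a spectral ball. We describe it for $\cB$. A ball of radius $D$ is handled by translating and rescaling, which replaces $(L,\ell,\sigma)$ by $(LD^2,\ell D^2,\sigma D)$.

Let $q=2\lceil\log_{16}d\rceil$ and $\kappa=q(7\ln d+17)=O(\ln^2d)$. For $j=1,\dots,q$, let
\[\theta_j=\frac{(2j-1)\pi}{2q},\qquad s_j=\frac{\cos\theta_j}2,\qquad w_j=\prod_{j'\ne j}\frac{s_{j'}}{s_{j'}-s_j}.\]
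For symmetric $d\times d$ matrices with $\|A\|_2\le1$ and $P\succeq0$, define
\begin{align}
\varphi(A,P)={}&\sum_{j=1}^q\frac{|w_j|}{|s_j|}\Tr\big(P(I_d-s_jA)^{-1}\big)+14q\big(\Tr(P\ln(dP))-\Tr P+1\big)\notag\\
&+\big(\Tr P+\|A\|_F^2/d\big)^2.\label{eq:phi}
\end{align}
With $\cD(X)=\left(\begin{smallmatrix}0&X\\X^T&0\end{smallmatrix}\right)$ and $\gamma>0$, define two potentials, for $j\in\{0,1\}$:
\begin{equation}\label{eq:psi}
\Psi_j(S,E)=\max_{U\in\cB,\,P\succeq0}\Big\{\ip SU+\gamma\Tr\big(P\cD(E-jU)\big)-\gamma\varphi(\cD(U),P)\Big\}.
\end{equation}
To form the \emph{robust mean} of $s\ge5$ samples, compute the means of five disjoint groups of size $\lfloor s/5\rfloor$. Return the one that is the center of the smallest Frobenius ball containing three of the five.

\begin{algorithm}[ht]
\caption{One stage of SplitMuon ($2T$ rounds; worker superscripts are omitted in Steps 5--11)}\label{alg}
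\begin{algorithmic}[1]
\REQUIRE $X_0\in\cB$, $T\ge1$. Set $A_i=T\tau/31+i$, $\gamma=124\kappa L/T$, $\nu=\sigma(\tau b)^{-\alpha}$ and $\mu=\nu(\sqrt T+T^{1/p}K^{-\alpha})/\sqrt r$.
\STATE Query $X_0$ for $T$ rounds. Let $\hat C^{(k)}$ be the robust mean of worker $k$'s answers and $\bar C$ the mean of all answers. Set $C^{(k)}=\hat C^{(k)}-\avg_{k'}\hat C^{(k')}+\bar C$.
\STATE Set $X_0^{(k)}=X_0$ and $S^{(k)}=E^{(k)}=Z_1^{(k)}=\tilde Z_1=0$.
\FOR{$t=1,\dots,T$}
\FOR{$i=(t-1)\tau+1,\dots,t\tau$, on each worker}
\STATE Query $X_{i-1}$ $b$ times. Let $g_i$ be the mean of $\lfloor b/6\rfloor$ answers and $h_i$ the robust mean of the others.
\STATE Define $G_i(W)=h_i+\tau\mu(W-Z_i)+\mu(W-\tilde Z_t)$.
\STATE Let $W_i$ minimize $\ip{G_i(W)-C}{W}+\Psi_1(S+C-G_i(W),E+W)$ over $\cB$. Put $G_i=G_i(W_i)$.
\STATE $X_i=(1-1/A_i)X_{i-1}+W_i/A_i$.
\STATE Split $g_i-h_i=\zeta_i'+\zeta_i''$, where $\zeta_i'=(g_i-h_i)\mathbf 1\{\|g_i-h_i\|_F\le\tau\nu\}$. Set $Z_{i+1}=\Pi(W_i-\zeta_i'/(\tau\mu))$.
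\ENDFOR
\STATE Each worker uploads this round's averages of $G_i$, $W_i$ and $\zeta_i''$. Set $S\leftarrow S+C-\avg_iG_i$ and $E\leftarrow E+\avg_iW_i$.
\STATE The server minimizes $\ip{\bar C}{Y_t}+\avg_k\Psi_0(S_+^{(k)},E^{(k)}-Y_t)$ over $Y_t\in\cB$ and $(S_+^{(k)})_k$, subject to $\avg_kS_+^{(k)}=\avg_kS^{(k)}-\bar C$.
\STATE It returns $S^{(k)}\leftarrow S_+^{(k)}$, $E^{(k)}\leftarrow E^{(k)}-Y_t$ and $\tilde Z_{t+1}=\Pi\big(\avg_{k,i}(W_i^{(k)}-\zeta_i^{\prime\prime(k)}/\mu)\big)$.
\ENDFOR
\STATE Output $X_+=(A_0X_0+\tau\sum_tY_t)/A_{T\tau}$.
\end{algorithmic}
\end{algorithm}

SplitMuon first spends one round on a plain Muon step. It moves to $-UV^T$, where $U\Sigma V^T$ is the mean of all stochastic gradients drawn at $0$. It then runs Algorithm~\ref{alg} with $T=1,2,4,\dots$ while the budget lasts, starting each stage at the previous output.

In Step 7, setting $\gamma=\mu=0$ and $C=0$ would give Muon's direction for $h_i$, and Step 8 is the usual update with weight decay. The potential corrects that direction using the accumulated disagreement $E$ between the worker and the server. Step 9 absorbs ordinary noise locally and passes rare large errors to the server, where they are averaged over workers. Each message contains at most three matrices.

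Steps 7 and 12 are explicit convex programs that make no gradient queries. We take them to be solved exactly, with ties broken by least Frobenius norm.

In \emph{pooled mode}, the server runs the same algorithm as a single worker with objective $f$ and one step per round. Its batch has size $\tau b$, and each of its samples is the mean of one sample from every worker.

\section{Theoretical Results}
\subsection{Convergence Rate Under Heavy-Tailed Noise}
\begin{theorem}\label{thm:ball}
Let Assumptions~\ref{a:smooth}--\ref{a:noise} hold, with $b\ge6$ and $R\ge3$. On any spectral ball of radius $D$, the output of SplitMuon lies in the ball, and its expected loss exceeds the minimum over the ball by
\[O\Big(\ell D^2+\frac{\kappa^2LD^2}{R^2}+\frac{LD^2}{R\tau}+\frac{\sqrt r\sigma D}{(KR\tau b)^\alpha}+\frac{\sqrt r\sigma D}{\sqrt R\,(\tau b)^\alpha}\Big).\]
In pooled mode, the same bound holds with the last term replaced by $LD^2/R$.
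\end{theorem}

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{a:smooth}--\ref{a:noise} hold, with $b\ge6$ and $\sN\ge1$. A sequence of calls to SplitMuon achieves $\EE\|\nabla f(\hat X)\|_*\le\epsilon$ in $\tilde O(R_\star)$ rounds. All its queries and its output have spectral norm $O(\Delta/\epsilon)$.
\end{theorem}

\subsection{Matching Lower Bound}
\begin{theorem}\label{thm:lower}
Let $K\ge2$, let $\sN$ exceed a sufficiently large absolute constant, and fix any $\Gamma<\infty$. Let $r$ exceed a fixed polynomial in $\sN$, $\epsilon\Gamma/\Delta$ and $\ln(KR\tau b)$. Consider a randomized algorithm whose queries and output have spectral norm at most $\Gamma$. If it achieves $\EE\|\nabla f(\hat X)\|_*\le\epsilon$ on every instance with initial gap at most $\Delta$ that satisfies Assumptions~\ref{a:smooth}--\ref{a:noise}, then $R=\tilde\Omega(R_\star)$.
\end{theorem}
The theorem places no limit on message sizes or on the form of the updates. Evaluating \eqref{eq:rate} at $(\tau,b)$ and at $(1,\tau b)$ gives the following separation.

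\begin{corollary}
(\textbf{Benefit of Local Steps}) In the setting of Theorems~\ref{thm:upper} and~\ref{thm:lower}, put $Q=\sN/\sI$. Suppose that $\tau\ge\sqrt Q$ and
\[\tau b\ge\sB\max\big\{K^{-1}Q^{-1/2},\ Q^{-1/(4\alpha)}\big\}.\]
Then $\tilde O(\sqrt{L\ell}\,\Delta/\epsilon^2+\sqrt{L\Delta}/\epsilon)$ rounds suffice. Every minibatch method needs $\tilde\Omega(L\Delta/\epsilon^2)$ rounds, with the same sample budget or any other.
\end{corollary}

\begin{remark}
(\textbf{Limit of Linear Speedup}) Suppose that $R$ is smaller than $\sN$ by more than the hidden logarithmic factors. The last term of \eqref{eq:rate} then forces $\tau b=\tilde\Omega(\sB(\sI/R)^{1/(2\alpha)})$. This requirement on each worker improves at most logarithmically with $K$.
\end{remark}

\begin{remark}
(\textbf{Unrestricted Nonconvexity}) For $\ell=L$, $R_\star$ has order $\sN(1+\sB/(K\tau b))$. It depends on $\tau$ and $b$ only through their product, so a minibatch method is optimal.
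\end{remark}

\section{Sketch of the Proof}
This section states the main lemmas. Complete proofs are in the appendices.

\subsection{Proof Sketch of Theorems~\ref{thm:ball} and~\ref{thm:upper}}
A Frobenius regularizer on $\cB$ costs a factor $r$. We avoid this cost by asking only that the regularizer dominate the bilinear pairing.

\begin{lemma}\label{lem:reg}
(\textbf{Regularizer}) Both $\varphi(A,P)$ and $\varphi(A,P)+\Tr(PA)$ are jointly convex, and $(\Tr P)^2\le\varphi(A,P)\le\kappa(1+(\Tr P)^2)$.
\end{lemma}

Thus both maximizations in \eqref{eq:psi} are concave. By the minimax theorem, a worker can pass from $\Psi_0$ to $\Psi_1$ at no cost, and the server can pass back.

In the next three lemmas, fix a stage and its input $X_0$. Let $X_*$ minimize $f$ over $\cB$, and put $\varepsilon(X)=f(X)-f(X_*)$ and $\nabla_i=\nabla f^{(k)}(X^{(k)}_{i-1})$. Sums over $i$ run from $1$ to $T\tau$, and $E$ has its final value. Worker superscripts are omitted inside $\avg_k$.

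\begin{lemma}\label{lem:cons}
(\textbf{Consensus Error}) For every realization of the samples,
\[\avg_k\Big[\frac1\tau\sum_i\ip{G_i}{W_i-X_*}-\ip CE+\frac{\gamma}{4\kappa}\|E\|_2^2\Big]\le\gamma\kappa.\]
\end{lemma}

\begin{lemma}\label{lem:noise}
(\textbf{Gradient Error}) Under Assumption~\ref{a:noise},
\[\EE\avg_k\Big[\frac1\tau\sum_i\ip{\nabla_i-G_i}{W_i-X_*}+\ip{C-\nabla f^{(k)}(X_0)}E\Big]\le O(\mu r).\]
\end{lemma}

The term $\|E\|_2^2$ pays for replacing the local models by the common model $X_+$. The remaining cost is controlled by the suboptimality, which gives a contraction.

\begin{lemma}\label{lem:stage}
(\textbf{Loss Function Update}) Under Assumptions~\ref{a:smooth}--\ref{a:noise}, we have $\EE\,\varepsilon(X_+)\le\frac18\varepsilon(X_0)+O(e(T))$, where
\[e(T)=\ell+\frac{\kappa^2L}{T^2}+\frac L{T\tau}+\sqrt r\,\nu\big(T^{-1/2}+(KT)^{-\alpha}\big).\]
\end{lemma}

Doubling $T$ gives Theorem~\ref{thm:ball}. For Theorem~\ref{thm:upper}, we solve about $\sI$ problems on balls where $f$ is almost convex, and then repeatedly halve the radius.

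\subsection{Proof Sketch of Theorem~\ref{thm:lower}}
We hide a chain of $IM$ random directions, arranged in $I$ segments of length $M$. The directions within a segment occupy different diagonal blocks. Different segments reuse these blocks, so that the noise needed to hide a direction does not grow with $I$.

\begin{lemma}\label{lem:hard}
(\textbf{Hard Instances}) There is an absolute constant $c\in(0,1)$ such that the following holds for an algorithm as in Theorem~\ref{thm:lower}. Let $I,M\ge1$ be integers with $I=1$ or $I\le c\ell\Delta/\epsilon^2$.
\begin{itemize}
\item[(a)] Suppose that $IM\ln(3IM)\le c\sN$. Let $\rho\in(0,1]$ satisfy $\rho=1$ or $M\le c(\rho\sB)^{2\alpha}$. Then $R\min\{\tau,\ K\tau b\rho,\ \ln K+2\tau b\rho\}\ge IM/4$.
\item[(b)] If $IM^2\le c\sN$, then $R\ge IM$.
\end{itemize}
\end{lemma}
Part (b) gives the first term of \eqref{eq:rate}. Three choices of $(M,\rho)$ in part (a) give the others.

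\section{Conclusion}
We determined the round complexity of heterogeneous federated learning in Muon's geometry under heavy-tailed noise, up to logarithmic factors. Local steps help when $\ell\ll L$ and each worker has enough samples. The lower bound concerns high dimension and bounded queries. SplitMuon needs the problem parameters, and its steps cost more than Newton--Schulz iterations. We have not tested it experimentally, and we do not know whether a cheaper update attains the same rate.

\begin{thebibliography}{99}\small
\bibitem{acdfsw} Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Math. Program.}, 2023.
\bibitem{as} Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. \emph{NeurIPS}, 2015.
\bibitem{vbe} B. von Bahr, C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.}, 1965.
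\bibitem{bcl} K. Ball, E. Carlen, E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. \emph{Invent. Math.}, 1994.
\bibitem{bystrov} D. Bystrov et al. Bridging compressed communication and local steps via spectral method in federated learning. arXiv:2610.23434.
\bibitem{cdhs18} Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Accelerated methods for nonconvex optimization. \emph{SIAM J. Optim.}, 2018.
\bibitem{cdhs21} Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points II. \emph{Math. Program.}, 2021.
\bibitem{dg} J. Diakonikolas, C. Guzm\'an. Lower bounds for parallel and randomized convex optimization. \emph{JMLR}, 2020.
\bibitem{frs} D. Foster, A. Rakhlin, K. Sridharan. ZigZag: A new approach to adaptive online learning. arXiv:1704.04010.
\bibitem{gn} C. Guzm\'an, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{J. Complexity}, 2015.
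\bibitem{hs} D. Hsu, S. Sabato. Loss minimization and parameter estimation with heavy tails. \emph{JMLR}, 2016.
\bibitem{hps} F. H\"ubler, T. Pethick, S. Sra. Free heavy-tailed lunch for Muon. arXiv:2606.14560.
\bibitem{jt} A. Jambulapati, K. Tian. Revisiting area convexity. arXiv:2303.15627.
\bibitem{jordan} K. Jordan et al. Muon: An optimizer for hidden layers in neural networks, 2024.
\bibitem{kkv} N. Kalton, S. Konyagin, L. Vesel\'y. Delta-semidefinite and delta-convex quadratic forms in Banach spaces. \emph{Positivity}, 2008.
\bibitem{scaffold} S. P. Karimireddy et al. SCAFFOLD: Stochastic controlled averaging for federated learning. \emph{ICML}, 2020.
\bibitem{lan} G. Lan. Gradient sliding for composite optimization. \emph{Math. Program.}, 2016.
\bibitem{lm} P.-L. Lions, B. Mercier. Splitting algorithms for the sum of two nonlinear operators. \emph{SIAM J. Numer. Anal.}, 1979.
\bibitem{liu} Z. Liu. Online convex optimization with heavy tails: Old algorithms, new regrets, and applications. Preprint, 2025.
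\bibitem{nptv} F. Nazarov, G. Pisier, S. Treil, A. Volberg. Sharp estimates in vector Carleson imbedding theorem and for vector paraproducts. \emph{J. Reine Angew. Math.}, 2002.
\bibitem{patel} K. K. Patel et al. What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity. arXiv:2607.14731.
\bibitem{pethick} T. Pethick et al. Training deep learning models with norm-constrained LMOs. arXiv:2502.07529.
\bibitem{rs} A. Rakhlin, K. Sridharan. Online learning with predictable sequences. \emph{COLT}, 2013.
\bibitem{sherman} J. Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. \emph{STOC}, 2017.
\bibitem{sion} M. Sion. On general minimax theorems. \emph{Pacific J. Math.}, 1958.
\bibitem{takezawa} Y. Takezawa, A. Koloskova, X. Jiang, S. Stich. FedMuon: Federated learning with bias-corrected LMO-based optimization. arXiv:2509.26337.
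\bibitem{tao} H. Tao, D. Yu, D. Zou, L. Zhang. When and why Muon wins. arXiv:2611.41906.
\bibitem{wbss} B. Woodworth, B. Bullins, O. Shamir, N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. \emph{COLT}, 2021.
\bibitem{wps} B. Woodworth, K. K. Patel, N. Srebro. Minibatch vs local SGD for heterogeneous distributed learning. \emph{NeurIPS}, 2020.
\bibitem{zl} J. Zhang, T. Lin. Tight complexity of Muon under heavy-tailed noise. arXiv:2605.18528.
\bibitem{zg} X. Zhang, H. Gao. On provable benefits of Muon in federated learning. arXiv:2510.03866.
\end{thebibliography}

\appendix
\section{Analysis of the Consensus Error}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
\emph{Interpolation.} The numbers $\cos\theta_j$ are the roots of the Chebyshev polynomial $T_q$, and the $w_j$ are the Lagrange weights at $0$. Since $q$ is even, $|T_q(0)|=1$, $T_q'(0)=0$ and $T_q''(0)=-q^2T_q(0)$. Also $|T_q'(\cos\theta_j)|=q/\sin\theta_j$. It follows that $|w_j|=\sin\theta_j/(q|\cos\theta_j|)$ and $\sum_j\cos^{-2}\theta_j=q^2$. Hence
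\[|w_js_j|\le\frac1{2q},\qquad\sum_j\frac{|w_j|}{|s_j|}\le2q.\]
Let $R_j=(I_d-s_jA)^{-1}$, so that $\frac23I_d\preceq R_j\preceq2I_d$. Interpolation is exact in degrees below $q$, so the Neumann series gives
\begin{equation}\label{eq:interp}
\Big\|I_d-\sum_jw_jR_j\Big\|_2\le\sum_j|w_j|\sum_{i\ge q}|s_j|^i\le2^{1-q}.
\end{equation}

\emph{Convexity.} By continuity we may assume $P\succ0$. Primes denote derivatives along a symmetric direction $(H,Q)$ for $(A,P)$. It suffices to show that $\varphi''\ge2|\Tr(QH)|$.

Work in an eigenbasis of $P$, with eigenvalues $\lambda_a$. The logarithmic mean is at most the arithmetic mean, so
\[v^2:=\big(\Tr(P\ln P)\big)''=\sum_{a,a'}Q_{aa'}^2\frac{\ln\lambda_a-\ln\lambda_{a'}}{\lambda_a-\lambda_{a'}}\ge\sum_{a,a'}\frac{2Q_{aa'}^2}{\lambda_a+\lambda_{a'}},\]
where the quotient is $1/\lambda_a$ for equal eigenvalues. By Cauchy--Schwarz, $|\Tr(QZ)|\le v\|ZP^{1/2}\|_F$ for every symmetric $Z$. Put $x_j=\|HR_jP^{1/2}\|_F$. Then
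\[\big(\Tr(PR_j)\big)''=2s_j^2\Tr(PR_jHR_jHR_j)+2s_j\Tr(QR_jHR_j)\ge\tfrac43s_j^2x_j^2-4|s_j|vx_j.\]
By \eqref{eq:interp} and $4^{-q}\le1/d$,
\begin{align*}
2|\Tr(QH)|&\le2v\sum_j|w_j|x_j+2v\cdot2^{1-q}\|H\|_F\sqrt{\Tr P}\\
&\le2v\sum_j|w_j|x_j+v^2+\tfrac4d\|H\|_F^2\Tr P.
\end{align*}
The second derivative of the last term of \eqref{eq:phi} is at least $\frac4d\|H\|_F^2\Tr P$. Therefore
\begin{align*}
\varphi''-2|\Tr(QH)|&\ge\sum_j|w_j|\big(\tfrac43|s_j|x_j^2-6vx_j\big)+(14q-1)v^2\\
&\ge\Big(14q-1-\frac{27}4\sum_j\frac{|w_j|}{|s_j|}\Big)v^2\ge\Big(\frac q2-1\Big)v^2\ge0.
\end{align*}

\emph{Range.} Let $t=\Tr P$. The first term of \eqref{eq:phi} lies in $[0,4qt]$. The bracket in the second term is minimized at $P=I_d/d$, where it vanishes, and is at most $t\ln(dt)-t+1\le t\ln d+(t-1)^2$. The third term lies in $[t^2,(t+1)^2]$. Adding these bounds and using $2t\le1+t^2$ proves the claim.
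\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cons}]
We use the minimax theorem \cite{sion}: for a continuous convex--concave function on a product of convex sets, one of them compact, the infimum and the supremum commute.

By Lemma~\ref{lem:reg}, the objective in \eqref{eq:psi} is concave in $(U,P)$ for both values of $j$. Comparison with $P=0$ shows that $P$ may be restricted to $\Tr P\le\|E\|_2+1+\sqrt\kappa$, whatever $S$ is. Each $\Psi_j$ is thus finite, convex and continuous. Moreover $\Psi_0(0,0)\le0$. Choosing $P$ of rank one along the top eigenvector of $\cD(E)$, with trace $\|E\|_2/(2\kappa)$, gives
\begin{equation}\label{eq:psilow}
\Psi_0(S,E)\ge\|S\|_*+\frac\gamma{4\kappa}\|E\|_2^2-\gamma\kappa.
\end{equation}
In particular, the minimum in Step 12 is attained.

\emph{Workers.} The objective in Step 7 is the maximum over $(U,P)$ of
\[\ip{G_i(W)-C}{W-U}+\ip SU+\gamma\Tr\big(P\cD(E+W-U)\big)-\gamma\varphi(\cD(U),P).\]
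This expression is convex in $W$ and concave in $(U,P)$. Exchange the minimum and the maximum, and take $W=U$. The result is
\[\ip{G_i-C}{W_i}+\Psi_1(S+C-G_i,E+W_i)\le\Psi_0(S,E).\]
Let $(S',E')$ be the state after Step 11. Averaging over the round and using convexity of $\Psi_1$ gives
\begin{equation}\label{eq:worker}
\avg_i\ip{G_i-C}{W_i}+\Psi_1(S',E')\le\Psi_0(S,E).
\end{equation}

\emph{Server.} The objective in Step 12 is the maximum, over a compact convex set of $(U^{(k)},P^{(k)})_k$, of
\[\ip{\bar C}{Y_t}+\avg_k\Big[\ip{S_+}U+\gamma\Tr\big(P\cD(E'-Y_t)\big)-\gamma\varphi(\cD(U),P)\Big].\]
Exchange the minimum and the maximum again. The infimum over $(S_+^{(k)})_k$ is $-\infty$ unless all $U^{(k)}$ equal one matrix $U$. In that case take $Y_t=U$, so that the terms in $\bar C$ cancel by the constraint. Hence
\begin{equation}\label{eq:server}
\ip{\bar C}{Y_t}+\avg_k\Psi_0(S_+,E'-Y_t)\le\avg_k\Psi_1(S',E').
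\end{equation}

\emph{Telescoping.} At the end of the stage,
\[E^{(k)}=\frac1\tau\sum_iW_i^{(k)}-\sum_tY_t,\qquad\avg_kS=-\avg_k\frac1\tau\sum_iG_i.\]
Since $\avg_kC=\bar C$, summing \eqref{eq:worker} and \eqref{eq:server} over the rounds gives
\[\avg_k\Big[\frac1\tau\sum_i\ip{G_i}{W_i}-\ip CE+\Psi_0(S,E)\Big]\le0.\]
Now apply \eqref{eq:psilow} and $\|S\|_*\ge\ip S{X_*}$.
\end{proof}

\section{Convergence Analysis Under Heavy-Tailed Noise}
We first record three tools.

\emph{Moments.} Real martingale differences satisfy $\EE|\sum_i\xi_i|^p\le2\sum_i\EE|\xi_i|^p$ \cite{vbe}. Apply this to $\ip{\xi_i}{G}$ for an independent standard Gaussian matrix $G$, and average over $G$. For matrix martingale differences, this gives
\begin{equation}\label{eq:vbe}
\EE\Big\|\sum_i\xi_i\Big\|_F^p\le2\sum_i\EE\|\xi_i\|_F^p.
\end{equation}
Thus the mean of $s$ samples has $L^p$ error at most $2\sigma s^{-\alpha}$.

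\emph{Robust mean.} If three group means are within $x$ of the true mean, the selected ball has radius at most $2x$ and contains one of them. The error is then at most $3x$. Hence it exceeds $3x$ with probability at most $10(\sigma'/x)^{3p}$, where $\sigma'=2\sigma\lfloor s/5\rfloor^{-\alpha}$. Integrating shows that the robust mean has $L^{2p}$ error $O(\sigma s^{-\alpha})$.

\emph{Projected steps.} For $\eta>0$, let $\omega_\eta(\zeta)=\max_{\|H\|_F\le2\sqrt r}\{\ip\zeta H-\frac\eta2\|H\|_F^2\}$. Then
\begin{equation}\label{eq:omega}
\omega_\eta(\zeta)\le\min\Big\{\frac{\|\zeta\|_F^2}{2\eta},\,2\sqrt r\|\zeta\|_F\Big\}\le2\|\zeta\|_F^p\,\eta^{1-p}r^{1-p/2}.
\end{equation}
Let $W\in\cB$ and $Z^+=\Pi(W-\zeta/\eta)$. The projection inequality is $\ip\zeta{Z^+-X_*}\le\eta\ip{W-Z^+}{Z^+-X_*}$. Expanding squares gives, for every $Z$,
\begin{align}
\ip{\zeta-\eta(W-Z)}{W-X_*}\le{}&\tfrac\eta2\big(\|Z-X_*\|_F^2-\|Z^+-X_*\|_F^2\big)\notag\\
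&-\tfrac\eta2\|W-Z\|_F^2+\omega_\eta(\zeta).\label{eq:anchor}
\end{align}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
The choice of $\mu$ gives
\begin{equation}\label{eq:mu}
T\nu^2/\mu\le\mu r,\qquad T^{1/p}K^{-\alpha}\nu\le\mu\sqrt r.
\end{equation}
Within each round, reveal the samples one worker at a time. Let $\EE_i$ condition on everything up to and including the current worker's $h_i$. Then $W_i$ is determined and $\EE_ig_i=\nabla_i$. Put $\beta_i=\EE_i\zeta_i''$.

Since $\sigma b^{-\alpha}=\nu\tau^\alpha$, the first two tools show that the random variable $\EE_i\|g_i-h_i\|_F^p$ has $L^2$ norm $O(\nu^p\tau^{p-1})$. We have $\|\zeta_i'\|_F^2\le(\tau\nu)^{2-p}\|g_i-h_i\|_F^p$ and $\|\zeta_i''\|_F\le(\tau\nu)^{1-p}\|g_i-h_i\|_F^p$. Therefore
\[\EE\|\zeta_i'\|_F^2=O(\tau\nu^2),\qquad\EE\|\beta_i\|_F^2=O(\nu^2).\]
In expectation, $\ip{\nabla_i-G_i}{W_i-X_*}$ equals
\[\underbrace{\ip{\zeta_i'-\tau\mu(W_i-Z_i)}{W_i-X_*}}_{T_{1,i}}+\underbrace{\ip{\beta_i-\mu(W_i-\tilde Z_t)}{W_i-X_*}}_{T_{2,i}}.\]

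For $T_{1,i}$, sum \eqref{eq:anchor} with $\eta=\tau\mu$ and use $\|X_*\|_F^2\le r$:
\begin{equation}\label{eq:t1}
\EE\frac1\tau\sum_iT_{1,i}\le\frac{\mu r}2+O(T\nu^2/\mu)=O(\mu r).
\end{equation}

For $T_{2,i}$, fix a round $t$. Let $\bar W,\bar\beta,\bar\zeta$ be the averages of $W_i,\beta_i,\zeta_i''$ over all workers and all steps of that round. Put $V_t=\avg_{k,i}\|W_i-\bar W\|_F^2$ and $\xi=\bar\zeta-\bar\beta$. The matrix $\xi$ is an average of $K\tau$ martingale differences. It has mean zero given the earlier rounds, and $\EE\|\xi\|_F^p=O(K^{1-p}\nu^p)$ by \eqref{eq:vbe}. We have the identity
\begin{align*}
\avg_{k,i}T_{2,i}={}&\ip{\bar\zeta-\mu(\bar W-\tilde Z_t)}{\bar W-X_*}-\ip\xi{\bar W-\tilde Z_t}-\ip\xi{\tilde Z_t-X_*}\\
&+\avg_{k,i}\ip{\beta_i}{W_i-\bar W}-\mu V_t.
\end{align*}
We bound its first four terms as follows.
\begin{itemize}
\item Apply \eqref{eq:anchor} to the first, and use $\omega_\mu(\bar\zeta)\le\|\bar\beta\|_F^2/\mu+\omega_{\mu/2}(\xi)$.
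\item The second, together with the term $-\frac\mu2\|\bar W-\tilde Z_t\|_F^2$ from \eqref{eq:anchor}, is at most $\omega_\mu(\xi)$.
\item The third has mean zero.
\item The fourth is at most $\avg_{k,i}\|\beta_i\|_F^2/(2\mu)+\mu V_t/2$.
\end{itemize}
Summing over $t$ and using \eqref{eq:omega} and \eqref{eq:mu} gives
\begin{equation}\label{eq:t2}
\EE\sum_t\Big[\avg_{k,i}T_{2,i}+\frac\mu2V_t\Big]\le O\Big(\mu r+\frac{T\nu^2}\mu+TK^{1-p}\nu^p\mu^{1-p}r^{1-p/2}\Big)=O(\mu r).
\end{equation}

Finally, let $e^{(k)}=\hat C^{(k)}-\nabla f^{(k)}(X_0)$ and $\bar E=\avg_kE$. Then $\EE\|e^{(k)}\|_F^2=O(\nu^2)$ and $\|\bar E\|_F\le2T\sqrt r$. Also, $E^{(k)}-\bar E$ is the sum over rounds of $\avg_iW_i^{(k)}-\bar W$. Hence
\begin{align*}
\avg_k\ip{C-\nabla f^{(k)}(X_0)}E&=\avg_k\ip e{E-\bar E}+\ip{\bar C-\nabla f(X_0)}{\bar E}\\
&\le\frac T{2\mu}\avg_k\|e\|_F^2+\frac\mu2\sum_tV_t+2T\sqrt r\|\bar C-\nabla f(X_0)\|_F.
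\end{align*}
We have $\EE\|\bar C-\nabla f(X_0)\|_F\le2\nu(KT)^{-\alpha}$. By \eqref{eq:mu}, the first and last terms therefore have expectation $O(\mu r)$. Adding \eqref{eq:t1} and \eqref{eq:t2} cancels the middle term and completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stage}]
\emph{Gradient differences.} Let $\psi_k(X)=f^{(k)}(X)-f^{(k)}(X_*)-\ip{\nabla f^{(k)}(X_*)}{X-X_*}$. For $X\in\cB$, put $x=\|\nabla\psi_k(X)\|_*\le2L$. A Muon step on $\psi_k$ of length $x/L$ from $X$ reaches a point $X'$ with $\|X'-X_*\|_2\le4$. Assumptions~\ref{a:smooth} and~\ref{a:weak} give
\[-8\ell\le\psi_k(X')\le\psi_k(X)-x^2/(2L).\]
First-order optimality of $X_*$ gives $\avg_k\psi_k(X)\le\varepsilon(X)$. Applying these facts at $X_0$ and $X_+$ yields
\begin{equation}\label{eq:coco}
\avg_k\|\nabla f^{(k)}(X_0)-\nabla f^{(k)}(X_+)\|_*^2\le4L\big(\varepsilon(X_0)+\varepsilon(X_+)+16\ell\big).
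\end{equation}

\emph{Local descent.} Smoothness and Assumption~\ref{a:weak} imply
\[A_if^{(k)}(X_i)\le A_{i-1}f^{(k)}(X_{i-1})+f^{(k)}(X_*)+2\ell+\ip{\nabla_i}{W_i-X_*}+2L/A_i.\]
Put $A=A_{T\tau}=32A_0$, so that $\sum_i1/A_i\le\ln32$. Since $X_{T\tau}^{(k)}-X_+=\tau E^{(k)}/A$, Assumption~\ref{a:weak} also gives
\[Af^{(k)}(X_+)\le Af^{(k)}(X_{T\tau}^{(k)})-\tau\ip{\nabla f^{(k)}(X_+)}{E^{(k)}}+2\ell A.\]
Summing over $i$ and averaging over $k$, we obtain
\begin{equation}\label{eq:descent}
A\varepsilon(X_+)\le A_0\varepsilon(X_0)+4\ell A+2L\ln32+\tau\Lambda,
\end{equation}
where $\Lambda=\avg_k[\frac1\tau\sum_i\ip{\nabla_i}{W_i-X_*}-\ip{\nabla f^{(k)}(X_+)}E]$.

\emph{Contraction.} Add Lemmas~\ref{lem:cons} and~\ref{lem:noise}. Then use $\ip HE\le\frac\gamma{4\kappa}\|E\|_2^2+\frac\kappa\gamma\|H\|_*^2$ with $H=\nabla f^{(k)}(X_0)-\nabla f^{(k)}(X_+)$. By \eqref{eq:coco},
\[\EE\Lambda\le\gamma\kappa+O(\mu r)+\frac{4\kappa L}\gamma\big(\varepsilon(X_0)+\EE\varepsilon(X_+)+16\ell\big).\]
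Our choice of $\gamma$ makes $4\tau\kappa L/\gamma=A_0$. Dividing \eqref{eq:descent} by $A_0$ gives $31\,\EE\varepsilon(X_+)\le2\varepsilon(X_0)+O(e(T))$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:ball}.}
Rescale to $\cB$. Let $\bar g$ be the mean gradient in the first round. By smoothness, the initial Muon step has expected suboptimality at most $L+2\EE\|\bar g-\nabla f(0)\|_*=O(e(1))$.

We have $e(T/2)\le4e(T)$. By Lemma~\ref{lem:stage} and induction, the expected suboptimality after the stage with parameter $T$ is therefore $O(e(T))$. At that time $4T-1$ rounds have been used, so the last completed stage has $T>R/8$. Undoing the rescaling proves the first bound.

In pooled mode, \eqref{eq:vbe} allows us to replace $(K,\tau,b,\sigma)$ by $(1,1,\tau b,2\sigma K^{-\alpha})$. The third term becomes $LD^2/R$. The fifth is at most the fourth because $\alpha\le1/2$. \qed

\paragraph{Proof of Theorem~\ref{thm:upper}.}
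Put $\bar\ell=\sI\epsilon^2/\Delta\in[\ell,L]$, $Q=L/\bar\ell=\sN/\sI$, $J=\lceil\log_2Q\rceil$ and $\sB'=(J+1)^{1/\alpha}\sB$. Give each call
\[R_0=\Big\lceil\kappa\sqrt Q+\frac Q\tau+\frac{\sB'}{K\tau b}+\min\Big\{Q,\Big(\frac{\sB'}{\tau b}\Big)^{2\alpha}\Big\}\Big\rceil\]
rounds, and use pooled mode when the minimum equals $Q$. By Theorem~\ref{thm:ball}, a call of radius $D$ has expected error $O(\bar\ell D^2+\epsilon D/(J+1))$. Define
\[\mathcal S(X,D)=\frac1D\Big(f(X)-\min_{\|Y-X\|_2\le D}f(Y)\Big).\]

First make $\lceil\sI\rceil$ calls of radius $D_0=\epsilon/\bar\ell$. Start at $0$ and center each call at the previous output. Let $X^0$ be one of these centers, chosen uniformly. Telescoping the loss gives
\[\EE\mathcal S(X^0,D_0)\le\Delta/(\sI D_0)+O(\epsilon)=O(\epsilon).\]

Next, for $j=1,\dots,J$, obtain $X^j$ from a call with center $X^{j-1}$ and radius $D_j=2^{-j}D_0$. Let $Y$ minimize $f$ within distance $2D_j$ of $X^{j-1}$. The midpoint of $X^{j-1}$ and $Y$ is feasible for the call. By Assumption~\ref{a:weak}, its loss is at most $\frac12f(X^{j-1})+\frac12f(Y)+\frac\ell2D_j^2$. Every point within distance $D_j$ of $X^j$ has loss at least $f(Y)$. Consequently,
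\[\EE\mathcal S(X^j,D_j)\le\EE\mathcal S(X^{j-1},D_{j-1})+O\big(\bar\ell D_j+\epsilon/(J+1)\big).\]
The increments sum to $O(\epsilon)$. Smoothness gives $\|\nabla f(X^J)\|_*\le\mathcal S(X^J,D_J)+LD_J/2$, and $LD_J\le\epsilon$. Hence $\EE\|\nabla f(X^J)\|_*=O(\epsilon)$.

The method uses $(\lceil\sI\rceil+J)R_0=\tilde O(R_\star)$ rounds and stays within distance $(\lceil\sI\rceil+1)D_0=O(\Delta/\epsilon)$ of $0$. Running it with $\epsilon$ divided by an absolute constant finishes the proof. \qed

\section{Analysis of the Lower Bound}

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
\emph{Step 1: hidden directions.} Let $\delta=1/(2M)$ and $u=\lfloor r/M\rfloor$. Since $IM\le\sN$ and $r$ is large, $u\ge I$. Fix $M$ disjoint $u\times u$ diagonal blocks. Write each index $a\in\{1,\dots,IM\}$ as $a=(j-1)M+i$ with $1\le i\le M$, and say that $a$ lies in segment $j$.

Let $\Xi_a$ vanish outside block $i$. On that block, let it be the $j$-th power of the cyclic shift, with independent uniform signs on its nonzero entries. The $\Xi_a$ are independent and have disjoint supports. Define
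\[z_a(X)=\ip{\Xi_a}X/u,\qquad y_j=z_{jM}.\]
Bessel's inequality on each block gives, for vector norms on the left,
\begin{equation}\label{eq:embed}
\|z(H)\|_\infty\le\|H\|_2,\qquad\|y(H)\|_2\le\|H\|_2,\qquad\|z(H)\|_2^2\le M\|H\|_2^2.
\end{equation}
A signed sum of the $\Xi_a$ in one segment has spectral norm $1$. So for $f=F\circ z$,
\begin{equation}\label{eq:grad}
\|\nabla f\|_F=\|\nabla F\|_2/\sqrt u,\qquad\|\nabla f\|_*\ge\max_j\sum_{a\text{ in segment }j}|\partial_aF|.
\end{equation}
Call a coordinate \emph{small} if $|z_a|\le\delta/8$.

\emph{Step 2: the instances.} Fix a smooth nonincreasing function $\chi$ that vanishes on $(-\infty,1/16]$, has slope $-8$ on $[1/8,1]$, and is constant on $[2,\infty)$. Let
\[\Upsilon(z)=64\sum_a(-z_a-1/16)_+^2+\sum_{j<I}\chi(y_j).\]
Its partial derivatives are nonpositive, and they vanish at small coordinates.

For part (a), set $\Theta_0=0$ and, for $j\ge1$ and $a=(j-1)M+i$,
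\[\Theta_j=\Big(1-2\sum_{j\le j'<I}(y_{j'}-1/8)_+^2\Big)_+^2,\qquad v_a=\Theta_j-\Theta_{j-1}-i\delta-z_a.\]
Each $\Theta_j$ is $3$-Lipschitz and $24$-smooth in the Euclidean norm of $y$. In particular $\|\nabla v_a\|_2\le7$. With $s=1+1/\ln(3IM)$, define
\[\smax(v)=\max_{w\ge0,\ \|w\|_1=1}\Big\{\ip wv-\frac\delta4\|w\|_s^2\Big\}.\]
Its gradient is the maximizer $w$. The function $\frac12\|w\|_s^2$ is $(s-1)$-strongly convex in $\|\cdot\|_s$ \cite{bcl}, and $\|w\|_1\le e\|w\|_s$ for vectors with at most $IM+1$ entries. So $\smax$ is $O(M\ln(3IM))$-smooth in $\|\cdot\|_\infty$. The partial derivatives of $\frac12\|w\|_s^2$ lie in $[0,1]$ on the simplex. Hence an entry that is more than $\delta/2$ below another has weight zero and can be deleted. Every worker receives the function
\[F=\Upsilon+\smax(0,v_1,\dots,v_{IM}).\]

For part (b), define links $\phi_1=\frac12(2-z_1)_+^2$ and $\phi_a=\frac M2(z_{a-1}-z_a-\delta)_+^2$ for $a\ge2$, and let
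\[F=\Upsilon+\sum_a\phi_a.\]
Worker $k$ receives $\Upsilon$ and the links with $a\equiv k\pmod2$. Its links are multiplied by $K$ divided by the number of workers of that parity. This factor is at most $3$, and the workers' functions average to $F$.

In both cases $F(0)-\inf F=O(I)$. By \eqref{eq:embed} and the chain rule, the local functions of $X$ satisfy Assumption~\ref{a:smooth} with constant $O(M\ln(3IM))$ in (a) and $O(M^2)$ in (b).

They also satisfy Assumption~\ref{a:weak} with constant $O(1)$. Indeed, the only nonconvex ingredients are $\sum_j\chi(y_j)$ and the $\Theta_j$, which are $O(1)$-smooth by \eqref{eq:embed}. The latter enter through the convex function $\smax$, whose gradient is a probability vector. For $I=1$ these ingredients are constant, so the local functions are convex.

\emph{Step 3: if $y_I$ is small, then $\|\nabla f\|_*\ge1/10$.} Let $j\ge1$ be the smallest index such that $|y_j|,\dots,|y_I|<1/8$.

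Consider (a). If some $z_a\le-1/8$, or some $y_{j'}\in[1/8,1]$, then the corresponding partial derivative is at most $-8+7=-1$. Otherwise, either $j=1$ or $y_{j-1}>1$. Then $\Theta_{j'}=\mathbf 1\{j'\ge j\}$ and $\nabla\Theta_{j'}=0$ for all $j'$. Thus $v_{jM}>3/8$, whereas all entries outside segment $j$ are below $1/8$. All the weight lies in segment $j$, whose partial derivatives therefore sum to at most $-1$. In either case, apply \eqref{eq:grad}.

Consider (b), and suppose that every segment sum in \eqref{eq:grad} is below $1/10$. Put $t_a=-\partial_a\phi_a\ge0$ and $t_{IM+1}=0$. Then $\partial_aF=t_{a+1}-t_a+\partial_a\Upsilon$, so $t_a\le t_{a+1}+|\partial_aF|$. If $j<I$, then $y_j-y_{j+1}<M\delta$, so some $t_a$ in segment $j+1$ vanishes. Whether or not $j<I$, it follows that $t_a\le1/5$ throughout segment $j$. Hence $z_{a-1}-z_a\le0.7/M$ for every $a\ge2$ in that segment.
\begin{itemize}
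\item If $j=1$, then $z_1\ge1.8$ and so $y_1\ge1.1$, a contradiction.
\item If $j>1$, then $y_{j-1}<1$ and $|y_{j-1}|\ge1/8$. Thus $\partial_{(j-1)M}F\le1/5-8$, again a contradiction.
\end{itemize}

\emph{Step 4: oracles.} Let $f^{[a]}$ be obtained by deleting the entries or links with index above $a$ and setting the coordinates above $a$ to zero. It depends only on $\Xi_1,\dots,\Xi_a$, and it equals $f$ for $a\ge IM$. Truncate the local functions in the same way. In (b), the oracle is exact.

In (a), let $a(X)$ be the last index whose coordinate is not small, or $0$ if there is none. Put $a=a(X)$. An entry after $v_{a+1}$ in the same segment is at most $v_{a+1}-3\delta/4$. An entry in a later segment is at most $-7\delta/8$. All these entries have weight zero, so $\nabla f(X)=\nabla f^{[a+1]}(X)$. The oracle draws a fresh coin $\omega\sim\mathrm{Bernoulli}(\rho)$ and returns
\begin{equation}\label{eq:oracle}
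\nabla f^{[a]}(X)+\frac\omega\rho\big(\nabla f^{[a+1]}(X)-\nabla f^{[a]}(X)\big).
\end{equation}
This is unbiased. The bracket has Frobenius norm at most $14/\sqrt u$, and $\EE|\omega/\rho-1|^p\le2\rho^{1-p}$. The noise level is thus $O(\sqrt{M/r}\,\rho^{-\alpha})$, and it is zero if $\rho=1$.

\emph{Step 5: scaling.} Let $c_1\ge1$ bound the constants in Steps 2 and 4, and put $D=\Delta/(40c_1I\epsilon)$. Replace each local function by $40\epsilon Df^{(k)}(X/D)$, and scale its oracle accordingly. The initial gap is now at most $\Delta$. Gradients and noise are multiplied by $40\epsilon$, and curvature by $1600c_1I\epsilon^2/\Delta$. With $c=1/(1600c_1^2)$, the hypotheses of the lemma imply Assumptions~\ref{a:smooth}--\ref{a:noise}. In the unscaled coordinates, queries have spectral norm at most $\Gamma/D$.

\emph{Step 6: progress.} We assign each query a \emph{level} that is independent of the $\Xi_a$, and define a surrogate run.

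In (a), all workers start at level $0$. A worker's level rises by one after any step in which at least one of its coins equals $1$. After each round, all workers take the largest level. A query at level $\lambda$ is answered by \eqref{eq:oracle}, with $a(X)$ computed from the first $\lambda$ coordinates only. The answer uses $\Xi_{\lambda+1}$ only if its coin equals $1$, and never uses a later direction. The output has the final level $\lambda_R$.

In (b), during round $t$, workers with the parity of $t$ have level $t$, and the others have level $t-1$. A query at level $\lambda$ is answered with the gradient of the local function truncated at $\lambda$. That worker's deleted links have index at least $\lambda+2$, so they involve only coordinates above $\lambda$. The output has level $\lambda_R=R$.

Condition on the coins and on the algorithm's randomness. By induction, a surrogate query or output $X$ at level $\lambda$ is a function of $\Xi_1,\dots,\Xi_\lambda$. For $a>\lambda$, Hoeffding's inequality gives
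\[\mathbb P\big(|z_a(X)|>\delta/8\big)\le2\exp\Big(-\frac{u\delta^2D^2}{128\Gamma^2}\Big).\]
There are at most $(KR\tau b+1)IM$ such events. Since $IM\le\sN$, the polynomial lower bound on $r$ can be chosen so that their union has probability at most $1/4$. Outside this union, every surrogate answer is the true answer, so the two runs coincide. If in addition $\lambda_R<IM$, then $y_I$ is small at the output.

In (a), the level rises in one round by at most $\tau$. It also rises by at most the maximum of $K$ independent $\mathrm{Binomial}(\tau b,\rho)$ variables. That maximum has mean at most $K\tau b\rho$. By Jensen's inequality, its mean is also at most $\ln(Ke^{(e-1)\tau b\rho})\le\ln K+2\tau b\rho$.

Suppose that the conclusion of the lemma fails. In (a), Markov's inequality gives $\mathbb P(\lambda_R\ge IM)\le1/4$. In (b), $\lambda_R<IM$ always. Thus $y_I$ is small at the output with probability at least $1/2$, and Step 3 gives $\EE\|\nabla f(\hat X)\|_*\ge2\epsilon$. The same bound holds for some fixed choice of signs, which contradicts the algorithm's guarantee.
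\end{proof}

\paragraph{Proof of Theorem~\ref{thm:lower}.}
Let $c'=c/\ln(3\sN)$, so that $c'\sN\ge1$ for large $\sN$. Put $I=\max\{1,\lfloor c'\sI\rfloor\}$ and $M_0=\lfloor c'\sN/I\rfloor$. This $I$ is admissible in Lemma~\ref{lem:hard}, and
\[I\ge c'\sI/2,\qquad c'\sN/2\le IM_0\le c'\sN.\]
We apply the lemma four times.
\begin{itemize}
\item Part (b) with $M=\lfloor\sqrt{M_0}\rfloor$ gives $R\ge c'\sqrt{\sN\sI}/4$.
\item Part (a) with $M=M_0$ and $\rho=1$ gives $R\ge c'\sN/(8\tau)$.
\item Part (a) with $M=1$ and $\rho=\min\{1,c^{-1/(2\alpha)}/\sB\}$ gives $R=\tilde\Omega(\sI\sB/(K\tau b))$.
\item Take $\rho=1/(\tau b)$ and $M=\min\{M_0,\lfloor c(\sB/(\tau b))^{2\alpha}\rfloor\}$. If $M\ge1$, part (a) gives $R\ge IM/(8+4\ln K)$, which is at least the last term of \eqref{eq:rate} up to logarithmic factors. If $M=0$, that term is $O(\sI)$ and is covered by the first case.
\end{itemize}
The largest of these four bounds is $\tilde\Omega(R_\star)$. \qed

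\end{document}
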